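# Estimation of Integrated Squared Density Derivatives When the Diagonal Is Hidden

Claude

*Autonomous unpublished manuscript*

**AMS 2020 subject classification:** primary 62G05, secondary 62G20, 62C20.

**Key words and phrases:** Bandwidth selection, hidden dependence, integral functionals, minimax rates, near-duplicates, random matchings.

**Abstract:** A sample is drawn from a density of Hölder smoothness $p$ on the $d$-dimensional torus. Each observation may depend on a bounded number of others, and it is not known which. For $p>m$, we show that the minimax root mean squared error for the integrated squared $m$-th derivative has order $n^{-1/2}+n^{-2(p-m)/(2p+d)}$. The parametric rate therefore needs $2m+d/2$ derivatives, against $2m+d/4$ under independence. We also find the rate under $L^q$ bounds on the dependence. For densities bounded away from zero in a sufficiently large Hölder ball, we determine the minimax rate for $\int\phi(f)$ for every continuous $\phi$. Finally, for the normal kernel on the circle, with hidden pairs, $p>2$ and $\int (f'')^2$ bounded below, we find the best relative error in selecting the bandwidth that minimizes mean integrated squared error. It is never of smaller order than $n^{-1/10}$. The new lower bounds come from an exact finite-sample identity which exchanges roughness of the density for dependence within pairs.

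## 1. Introduction

Hall and Marron (1987) improved the kernel estimator of $\theta_m=\int (f^{(m)})^2$ by deleting the diagonal, that is, the terms which pair an observation with itself. They asked for the best possible rate of convergence, and for its consequences in bandwidth selection. For independent data, Bickel and Ritov (1988) showed that $2m+\frac14$ derivatives suffice for root-$n$ estimation. Related corrections underlie the theory of general integral functionals and of root-$n$ bandwidth selection. See Birgé and Massart (1995), Robins et al. (2008) and Hall et al. (1991).

Deleting the diagonal presumes that we know where it is. A sample may contain unrecognized relatives, repeated measurements, or slightly altered copies of a record. Such pairs act like diagonal terms but carry no label. One might hope to detect them, or to estimate their total effect from the data. We show that, in the worst case, no procedure does this well enough to improve on the rate of the estimator which keeps the diagonal, and we determine the rates that remain possible.

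Section 2 gives the model and the estimators. Section 3 contains three minimax theorems, each sharp up to constant factors. The first treats $\theta_m$, and follows the root-$n$ threshold from $2m+d/4$ to $2m+d/2$ as the dependence is allowed to become more singular. The second gives one formula for the risk of $\int\phi(f)$, valid for all continuous $\phi$ when the density is bounded away from zero and the Hölder ball is large enough. It implies that for $p<d/2$ only affine $\phi$ allow root-$n$ estimation. The third shows, for the normal kernel on the circle and hidden pairs, that the $n^{-1/10}$ rate familiar from cross-validation becomes a lower bound for every bandwidth selector. We work on the torus throughout, and the smoothness class is taken as known.

Section 4 discusses these results and earlier work. The proofs are collected in the appendix.

## 2. The Estimators

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Write $p=\ell+\alpha$, with $\ell$ an integer and $0<\alpha\le1$. The norm $\|\cdot\|_{C^p}$ is the sum of the supremum norms of the partial derivatives of order at most $\ell$ and the $\alpha$-Hölder constants of those of order $\ell$. Let $\mathcal F_p(M)$ be the set of densities on $\mathbb T^d$ with $\|f-1\|_{C^p}\le M$, where $M>0$.

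Each of $X_1,\dots,X_n$ has density $f$. Their joint law $P$ belongs to $\mathcal P_\Delta(f)$ if it has a dependency graph of maximum degree at most $\Delta$. This means that the observations indexed by two disjoint sets are independent whenever no edge joins the sets. The integer $\Delta\ge1$ is fixed, and **the graph is unknown**. When $\Delta=1$, the sample consists of mutually independent singletons and pairs.

For $1\le q<\infty$, we measure the amount of dependence by
$$D_q(P)=\sum_{i\ne j}\|f_{ij}-f\otimes f\|_q,$$
where $f_{ij}$ is the joint density of $(X_i,X_j)$. For $q=1$ we use the total variation norm, so no joint density is needed and $D_1(P)\le2\Delta n$ always. For $q>1$ we put $D_q(P)=\infty$ if some joint density does not exist.

For $\xi\in\mathbb Z^d$, put
$$F(\xi)=\int e^{-2\pi i\xi\cdot x}f(x)\,dx,\qquad \hat F(\xi)=n^{-1}\sum_je^{-2\pi i\xi\cdot X_j}.$$
Parseval's identity, applied to increments of the derivatives of order $\ell$, gives the standard bound
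$$\sum_{|\xi|\ge R}|F(\xi)|^2\le AR^{-2p}\qquad(R\ge\tfrac12),\tag{2.1}$$
with $A=A(d,p,M)$. For an integer $0\le m<p$, the first parameter of interest is
$$\theta_m=\int|\nabla^mf|^2=\sum_\xi|2\pi\xi|^{2m}|F(\xi)|^2 .$$

Fix a smooth, radial, nonincreasing function $\chi$ which equals 1 for $|x|\le\frac12$ and 0 for $|x|\ge1$. Let $K_h$ have Fourier coefficients $\chi(h\xi)$, and let $\hat f_h=n^{-1}\sum_iK_h(\cdot-X_i)$. Let $w_h$ have Fourier coefficients $|2\pi\xi|^{2m}\chi(h\xi)^2$. The estimators with and without the diagonal are
$$\tilde\theta_m(h)=\int|\nabla^m\hat f_h|^2=\frac1{n^2}\sum_{i,j}w_h(X_i-X_j),\qquad \hat\theta_m(h)=\frac1{n(n-1)}\sum_{i\ne j}w_h(X_i-X_j).$$

The best $h$ depends on the amount of dependence, but this choice can be avoided. For $j\ge1$, the difference $S_j=\hat\theta_m(2^{-j})-\hat\theta_m(2^{1-j})$ estimates
$$\vartheta_j=\sum_\xi|2\pi\xi|^{2m}\{\chi(2^{-j}\xi)^2-\chi(2^{1-j}\xi)^2\}|F(\xi)|^2 .$$
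By (2.1), $\vartheta_j$ lies in $[0,A'2^{-2j(p-m)}]$, where $A'=(2\pi)^{2m}4^{2p}A$. Let $S_j^*$ be the point of this interval nearest to $S_j$, and define
$$\check\theta_m=1_{\{m=0\}}+\sum_{j\ge1}S_j^* .$$

We also consider $I_\phi(f)=\int\phi(f)$, where $\phi$ is continuous on $[a,b]$ and $0<a<1<b$. Define
$$\omega_1(\phi,t)=\inf_{c\in\mathbb R}\ \sup_{|x-y|\le t}|\phi(x)-\phi(y)-c(x-y)|,$$
$$\omega_2(\phi,t)=\sup_{0\le s\le t}\ \sup_x|\phi(x+s)-2\phi(x)+\phi(x-s)|,$$
with all arguments of $\phi$ in $[a,b]$. The infimum over $c$ appears because $\int f$ is known.

Put $\delta=n^{-p/(2p+d)}$. By DeVore and Lorentz (1993, Chapter 6, Theorem 2.4), there is a differentiable function $\phi_\delta$ on $[a,b]$ such that
$$\|\phi-\phi_\delta\|_\infty+\delta^2\operatorname{Lip}(\phi_\delta')\le C\,\omega_2(\phi,\delta),\tag{2.2}$$
where $C$ does not depend on $\phi$ or $\delta$. Extend $\phi_\delta$ to $\mathbb R$ by its tangent lines at $a$ and $b$. With $h=n^{-1/(2p+d)}$, we use the one-step estimator
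$$\hat I_\phi=\int\{\phi_\delta(\hat f_h)-\hat f_h\,\phi_\delta'(\hat f_h)\}+n^{-1}\sum_i\phi_\delta'\{\hat f_h(X_i)\}.$$
It involves neither deletion of terms nor sample splitting.

## 3. Rates of Convergence

The *minimax error* over a class of laws is the infimum, over all estimators, of the largest root mean squared error. The symbols $c$ and $C$, and the constants implicit in $\lesssim$ and $\asymp$, depend only on the fixed parameters of the problem. They never depend on $n$, $N$ or $\phi$. The theorems hold for all sufficiently large $n$.

The first lemma describes the bias and variance of quadratic statistics. Let $q'$ be the exponent conjugate to $q$.

**Lemma 3.1:** *Let $w$ have real, even, summable Fourier coefficients $\lambda_\xi$, and put $U=\{n(n-1)\}^{-1}\sum_{i\ne j}w(X_i-X_j)$. If $f\in\mathcal F_p(M)$ and $P\in\mathcal P_\Delta(f)$, then*

(a) $\ \big|EU-\sum\lambda_\xi|F(\xi)|^2\big|\le2n^{-2}D_q(P)\|w\|_{q'}$,

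(b) $\ \operatorname{var}U\lesssim n^{-1}\sum\lambda_\xi^2|F(\xi)|^2+n^{-2}\sum\lambda_\xi^2+n^{-4}D_q(P)\|w\|_\infty\|w\|_{q'}$.

The next lemma is the reason why the bias in (a) cannot be removed. Fix a smooth function $\psi$, compactly supported in $(0,1)^d$ and odd under $x_1\mapsto1-x_1$. We require $|\psi|\le1$, with equality on a set of volume at least $0.9$. Let $1/g$ be an integer. Partition $\mathbb T^d$ into cubes $R_j$ of side $g$, and let $\psi_j$ be the copy of $\psi$ carried to $R_j$ by translating and dilating its argument.

Let $f_0\ge a>0$ be a density, and suppose that
$$0<T\le a^2/(16ng^d).\tag{3.1}$$
For vectors $u,v$ with $|u_j|\le a/2$ and $0\le v_j\le T$, put
$$f_u=f_0+\sum_ju_j\psi_j,\qquad C_v=T\Big(\sum_j1_{R_j\times R_j}-g^d\Big)+\sum_jv_j\,\psi_j\otimes\psi_j .$$
The function $C_v$ has zero marginal integrals and is at least $-Tg^d$. Hence
$$f_u\otimes f_u+4nC_v\tag{3.2}$$
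is a symmetric density whose marginals both equal $f_u$.

A *matching* $G$ is a set, possibly empty, of disjoint pairs from $\{1,\dots,n\}$. Under $P_{u,v,G}$, let each pair of $G$ have density (3.2), let each remaining observation have density $f_u$, and let these blocks be independent. Then $P_{u,v,G}\in\mathcal P_1(f_u)$.

**Lemma 3.2:** *There is a distribution $\mu$ on matchings, depending only on $n$, with $E|G|=(n-1)/8$ and $\operatorname{var}|G|\le n/8$, for which the mixtures $Q_{u,v}=\sum_G\mu(G)P_{u,v,G}$ have the following property. Let the $B_j$ be independent standard Brownian motions. Let $\tau_j\le v_j$ be a stopping time for $B_j$ such that $Y_j=B_j(\tau_j)$ satisfies $|Y_j|\le a/2$. Then*
$$Q_{0,v}=E\,Q_{Y,\,v-\tau}.\tag{3.3}$$

Equation (3.3) is an exact equality between laws of the whole sample. On the left the underlying density is $f_0$, and on the right it is a random perturbation of $f_0$. Stopping keeps the perturbation within a Hölder ball without any logarithmic loss.

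**Theorem 3.3:** *Let $p>m$, $1\le q<\infty$ and $0\le N\le Ln$, with $L$ fixed.*

(a) *Over $f\in\mathcal F_p(M)$ and $P\in\mathcal P_\Delta(f)$ with $D_q(P)\le N$, the minimax error for $\theta_m$ has exact order*
$$n^{-1/2}+n^{-4(p-m)/(4p+d)}+(N/n^2)^{2(p-m)/(2p+d/q)}.\tag{3.4}$$
*It is attained by $\check\theta_m$, which does not depend on $q$, $N$ or $\Delta$.*

(b) *With no restriction on $D_q(P)$, the minimax error has exact order*
$$n^{-1/2}+n^{-2(p-m)/(2p+d)}.$$
*It is also attained by $\tilde\theta_m(h)$, where $h$ is a power of 2 of order $n^{-1/(2p+d)}$.*

The first two terms of (3.4) form the rate for independent data. When $N\asymp n$ and $1\le q\le2$, root-$n$ estimation is possible if and only if $p\ge2m+d/(2q)$.

For unrestricted dependence, the case $m=0$ belongs to a general formula.

**Theorem 3.4:** *Let $p>0$, $0<a<1<b$ and $M\ge M_0(a,b,d,p)$. Consider all $f\in\mathcal F_p(M)$ with $a\le f\le b$, and all $P\in\mathcal P_\Delta(f)$. Uniformly over continuous functions $\phi$ on $[a,b]$, the minimax error for $I_\phi(f)$ has exact order*
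$$\omega_1(\phi,n^{-1/2})+\omega_2(\phi,n^{-p/(2p+d)}).$$
*It is attained by $\hat I_\phi$.*

Finally, let $d=1$ and consider the density estimator with the wrapped normal kernel of standard deviation $h$. Write $z=(2\pi h\xi)^2$ and $\sigma_\xi^2=E_P|\hat F(\xi)-F(\xi)|^2$. Its mean integrated squared error is
$$\operatorname{MISE}_P(h)=\sum_\xi(1-e^{-z/2})^2|F(\xi)|^2+\sum_\xi e^{-z}\sigma_\xi^2.\tag{3.5}$$
Put $\bar p=\min(p,5/2)$ and $J=n^{1/(2\bar p+1)}$. Let $\mathcal H_n=[c_1n^{-1/5},c_2n^{-1/5}]$, with $c_1$ sufficiently small and $c_2$ sufficiently large. Let $\hat h$ be the smallest minimizer over $\mathcal H_n$ of $|\hat\Psi(h)|$, where
$$\hat\Psi(h)=\check\theta_2-2h^{-4}\sum_{|\xi|>J}ze^{-z}|\hat F(\xi)|^2 .$$
This selector estimates the variance term of (3.5) from the high frequencies of the sample.

**Theorem 3.5:** *Let $d=1$, $p>2$ and $0<\theta_*\le\theta_0^*(p,M)$, where the upper limit is a sufficiently small constant. Consider all $f\in\mathcal F_p(M)$ with $\theta_2(f)\ge\theta_*$, and all $P\in\mathcal P_1(f)$. Then $\operatorname{MISE}_P$ has a unique minimizer $h_0(P)$, and*
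$$\inf_{\tilde h}\sup_{f,P}\Big[E_P\Big\{\frac{\tilde h}{h_0(P)}-1\Big\}^2\Big]^{1/2}\asymp\begin{cases}n^{-6(p-2)/(10p+5)},&2<p\le5/2,\\ n^{-1/10},&p\ge5/2.\end{cases}$$
*The rate is attained by $\hat h$. The lower bound $n^{-1/10}$ holds even if $f$ is a known density of the form $1+\eta\cos2\pi x$, with $\eta>0$ small.*

## 4. Discussion

**Remark 4.1:** The closest earlier work known to us is Källberg and Seleznjev (2013), on $\int f^2$ for stationary sequences with finite range of dependence. For $p\le d/2$, within the smoothness range they treat, they obtain the upper bound $n^{-2p/(2p+d)}$ for the complete U-statistic. They recover the rate for independent data either from an extra condition on the dependence, or by deleting pairs that are close in time. Theorem 3.3(b) shows that their slower bound is optimal among all estimators once the dependency graph is unknown. For independent data, see also Giné and Nickl (2008). Jones and Sheather (1991) retained the diagonal for a different purpose, namely to cancel smoothing bias.

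**Remark 4.2:** For $m=0$ and $d=1$, Hall and Marron's calculation gives the rate $n^{-1/2}+n^{-2p/(2p+1)}$. They conjectured that their rates were optimal, and Bickel and Ritov improved on them under independence. By Theorem 3.3(b), the original rate for $m=0$ is exactly the minimax rate with hidden pairs.

When $N\asymp n$, part (a) shows that the Bickel–Ritov rate survives for every $p>m$ if and only if $q\ge2$. All the laws used in our lower bounds are absolutely continuous, so removing ties does not help.

**Remark 4.3:** In the setting of Theorem 3.4, the rate for entropy is $n^{-1/2}+n^{-2p/(2p+d)}$. The rate for $\int|f-1|^r$, $0<r\le2$, is $n^{-1/2}+n^{-rp/(2p+d)}$. Thus there is no counterpart here of the logarithmic gains for nonsmooth functionals found in white noise by Lepski, Nemirovski and Spokoiny (1999) and Han, Jiao and Mukherjee (2020).

In general, $I_\phi$ is root-$n$ estimable if and only if
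$$\omega_2(\phi,t)=O(t^{1+d/(2p)})\qquad(t\to0).$$
Indeed this condition makes $\phi$ Lipschitz, by Marchaud's inequality, and so it also controls $\omega_1$. For $p<d/2$ the exponent exceeds 2, which forces $\phi$ to be affine.

**Remark 4.4:** It is an old observation that heterogeneity and clustering can produce the same distribution; see Bartlett (1964). Kemp and Kemp (1966) derived the law of a Poisson count of singletons and pairs as a formal normal mixture of Poisson laws. Exchanging signal for unknown noise variance is also familiar in Gaussian sequence models; see Baraud (2004) and Comminges et al. (2021). The distribution $\mu$ is a case of the measure of Shearer (1985), and its positivity reflects the bound of Heilmann and Lieb (1972) on zeros of matching polynomials. Lemma 3.2 combines these ideas with Brownian stopping. The combination gives exact equality at fixed $n$, with bounded perturbations and clusters of size two.

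**Remark 4.5:** For independent samples from smooth densities, the MISE-optimal bandwidth can be estimated with relative error $n^{-1/2}$ (Hall et al., 1991; Fan and Marron, 1992). The lower bound $n^{-1/10}$ for smooth densities in Hall and Marron (1991) concerns the random minimizer of integrated squared error. Theorem 3.5 gives that bound for the nonrandom minimizer of MISE. The root-$n$ accuracy of plug-in selection therefore depends on knowing the variance term in (3.5).

The least favourable pairs vary with $n$, so there is no conflict with results for fixed dependent processes, such as Hart and Vieu (1990) and Hall, Lahiri and Truong (1995). Our frequency cut-off follows Chiu (1991). The value $p=5/2$ also appears in Remark 4.6 of Hall and Marron (1987), where it comes from a different calculation.

## Appendix

**Proof of Lemma 3.1:** We have $\iint w(x-y)f(x)f(y)\,dx\,dy=\sum\lambda_\xi|F(\xi)|^2$. Part (a) follows by applying Hölder's inequality to each pair $(i,j)$.

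For (b), put $k=w*f$ and
$$\bar w_{ij}=w(X_i-X_j)-k(X_i)-k(X_j)+\textstyle\int kf .$$
Up to an additive constant,
$$U=2n^{-1}\sum_ik(X_i)+\{n(n-1)\}^{-1}\sum_{i\ne j}\bar w_{ij}.$$
If each term of a sum is correlated with a bounded number of terms, the variance of the sum is at most a constant times the sum of the second moments. The linear part therefore has variance $\lesssim n^{-1}\|k\|_2^2$, which is the first term in (b).

Split the second sum according to whether $i$ and $j$ are adjacent. Among adjacent pairs, each term is independent of all but boundedly many others. For nonadjacent pairs $(i,j)$ and $(i',j')$, suppose that $i'$ is neither equal nor adjacent to $i$ or $j$. Then $X_{i'}$ is independent of $(X_i,X_j,X_{j'})$, and integrating it out gives $E\bar w_{ij}\bar w_{i'j'}=0$. The same applies to $j'$. Again, each term is correlated with boundedly many others.

The variance of the second part is thus $\lesssim n^{-4}\sum_{i\ne j}E\bar w_{ij}^2$. Since $f$ is bounded and $\|k\|_2\le\|w\|_2$,
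$$E\bar w_{ij}^2\lesssim\|w\|_2^2+\|w\|_\infty\|w\|_{q'}\|f_{ij}-f\otimes f\|_q .$$
Summation gives (b). ∎

**Proof of Lemma 3.2:** Put $\epsilon=1/(4n)$, and let $\zeta_r=\sum_G(-\epsilon)^{|G|}$, where the sum is over matchings of $r$ points. Then $\zeta_0=\zeta_1=1$ and
$$\zeta_{r+1}=\zeta_r-r\epsilon\,\zeta_{r-1}.$$
If $\zeta_r\ge\zeta_{r-1}/2>0$ and $r\le n$, then $\zeta_{r+1}\ge(1-2r\epsilon)\zeta_r\ge\zeta_r/2$. Hence $\zeta_0,\dots,\zeta_n$ are positive. Define
$$\mu(G)=\epsilon^{|G|}\zeta_{n-2|G|}=\sum_{G'\supseteq G}(-1)^{|G'|-|G|}\epsilon^{|G'|},$$
where $G'$ runs over matchings. Inclusion–exclusion gives
$$\sum_{G\supseteq G_0}\mu(G)=\epsilon^{|G_0|}\quad\text{for every matching }G_0.\tag{A.1}$$
Taking $G_0$ empty shows that $\mu$ is a probability distribution. By (A.1), the indicators of two disjoint pairs are uncorrelated. Those of two overlapping pairs are negatively correlated, since both cannot occur. Thus $\operatorname{var}|G|\le E|G|=\epsilon\binom n2=(n-1)/8$.

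Expand the product of the factors (3.2) in the density of $P_{u,v,G}$, and average over $G$. By (A.1), all powers of $4n$ cancel. The density of $Q_{u,v}$ at $(x_1,\dots,x_n)$ is therefore
$$H(u,v)=\sum_{G_0}\ \prod_{\{i,k\}\in G_0}C_v(x_i,x_k)\prod_{i\text{ unmatched in }G_0}f_u(x_i).$$
For fixed $x_1,\dots,x_n$, this is a polynomial in $(u,v)$. Let $H^{ik}$ be the same expression formed from the $n-2$ variables other than $x_i$ and $x_k$. Differentiating gives
$$\frac{\partial H}{\partial v_j}=\sum_{i<k}\psi_j(x_i)\psi_j(x_k)H^{ik}=\frac12\frac{\partial^2H}{\partial u_j^2}.$$
Consequently, substituting $(u_j,v_j)\mapsto(B_j(t),v_j-t)$, with the other coordinates fixed, produces a martingale. Apply optional stopping to one coordinate at a time, using independence. The result is $H(0,v)=EH(Y,v-\tau)$, which is (3.3). ∎

**Preliminaries for the lower bounds:** We use the usual reduction to testing. Suppose that two priors give sample laws at total variation distance at most $0.1$. Suppose also that a parameter is at most $t$ with probability at least $3/4$ under one prior, and at least $t+2r$ with probability at least $3/4$ under the other. Comparing an estimator with $t+r$ gives a test whose two error probabilities sum to at least $0.9$. Hence, under some law in the model, the estimator errs by at least $r$ with probability at least $0.2$.

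Given $0<s\le a/2$, set $T=10s^2$. Let $\tau_j$ be the smaller of $T$ and the first time that $|B_j|=s$. That hitting time has mean $s^2$, so
$$|Y_j|\le s,\qquad \Pr(|Y_j|=s)\ge0.9,\qquad E\tau_j=EY_j^2\ge0.9s^2.\tag{A.2}$$
The *smooth prior* takes $u_j=0$ and $v_j=T$. The *rough prior* takes $u_j=Y_j$ and $v_j=T-\tau_j$. In both, $G$ is drawn independently from $\mu$. When (3.1) holds, Lemma 3.2 says that these priors give identical sample laws.

Since the $\psi_j$ have disjoint supports,
$$\|f_u-f_0\|_{C^p}\le Cg^{-p}\max_j|u_j|.\tag{A.3}$$

**Proof of Theorem 3.3:** *Upper bounds.* Put
$$h=\max\{n^{-2/(4p+d)},\ (N/n^2)^{1/(2p+d/q)}\},$$
so that $n^{-1}\le h^{2p+d/2}$ and $Nn^{-2}\le h^{2p+d/q}$.

Let $t=2^{-j}$. The kernel $w$ of $S_j$ is the periodization of $t^{-2m-d}W(x/t)$, for a fixed Schwartz function $W$. Interpolating between its $L^1$ and $L^\infty$ norms, and using (2.1), gives
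$$\|w\|_\infty\lesssim t^{-2m-d},\qquad\|w\|_{q'}\lesssim t^{-2m-d/q},$$
$$\sum\lambda_\xi^2\lesssim t^{-4m-d},\qquad\sum\lambda_\xi^2|F(\xi)|^2\lesssim t^{2p-4m}.$$
For $t\ge h$ we have $Nn^{-2}t^{-d/q}\le1$, so the last term in Lemma 3.1(b) is $\lesssim n^{-2}t^{-4m-d}$. Hence
$$\{E(S_j-\vartheta_j)^2\}^{1/2}\lesssim n^{-1/2}t^{p-2m}+n^{-1}t^{-2m-d/2}+Nn^{-2}t^{-2m-d/q}.$$
Sum over dyadic $t\in[h,1]$. The last two terms contribute $O(h^{2(p-m)})$. Writing $t^{p-2m}=t^{d/4}t^{p-2m-d/4}$, we see that the first contributes at most
$$Cn^{-1/2}(1+h^{p-2m-d/4})\lesssim n^{-1/2}+h^{2(p-m)}.$$

Now $|S_j^*-\vartheta_j|\le\min\{|S_j-\vartheta_j|,A't^{2(p-m)}\}$. The scales $t<h$ therefore contribute $O(h^{2(p-m)})$ as well. Since $\theta_m=1_{\{m=0\}}+\sum_j\vartheta_j$, Minkowski's inequality proves the upper bound in (a).

For (b), take $q=1$ and $N=2\Delta n$, which imposes no restriction. The same calculation bounds the error of $\hat\theta_m(h)$ for dyadic $h\asymp n^{-1/(2p+d)}$. It also covers $\tilde\theta_m(h)$, because
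$$\tilde\theta_m(h)=(1-n^{-1})\hat\theta_m(h)+n^{-1}w_h(0),\qquad n^{-1}w_h(0)\lesssim n^{-1}h^{-2m-d}\asymp h^{2(p-m)}.$$

*Lower bounds.* Take $f_0=1$ and $a=1$. Then
$$\theta_m(f_u)-\theta_m(1)=g^{d-2m}\|\nabla^m\psi\|_2^2\sum_ju_j^2.\tag{A.4}$$

The first two terms of (3.4) arise from independent samples, by classical arguments which we recall. For the first, compare two densities $1+\eta\cos2\pi x_1$, where the two values of $\eta$ are near a small positive constant and differ by $cn^{-1/2}$.

For the second, take $g\asymp n^{-2/(4p+d)}$ and $u_j=\pm cg^p$, with independent symmetric signs. The chi-squared divergence of the resulting mixture from the uniform sample law is
$$E\Big(1+g^d\|\psi\|_2^2\sum_ju_ju_j'\Big)^n-1\le\exp(c^4n^2g^{4p+d}/2)-1,$$
where $u'$ is an independent copy of $u$. This is small when $c$ is small, and (A.4) has order $g^{2(p-m)}$.

For the third term, let $N>0$. Let $g$ be the largest reciprocal of an integer not exceeding $(N/n^2)^{1/(2p+d/q)}$. Use the smooth and rough priors with $s=cg^p$. For small $c$, (A.3) gives $f_u\in\mathcal F_p(M)$. Condition (3.1) holds because
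$$nTg^d\le10c^2ng^{2p+d/q}\le10c^2L.$$
There are at most $n$ ordered matched pairs, and $\|C_v\|_q\le3Tg^{d/q}$. Hence
$$D_q(P_{u,v,G})\le12n^2Tg^{d/q}\le120c^2N\le N .$$
Both priors are therefore supported on the model, and their sample laws coincide.

By (A.2) and Chebyshev's inequality, at least half of the $|Y_j|$ equal $s$, with probability tending to one. On that event (A.4) is at least a constant times $g^{2(p-m)}$. This proves the lower bound in (a). The choice $q=1$, $N=2\Delta n$ gives that in (b). ∎

**Proof of Theorem 3.4:** *Upper bound.* Write $\omega=\omega_2(\phi,\delta)$ and $\hat f=\hat f_h$. Subtracting the same linear function from $\phi$ and $\phi_\delta$ leaves the estimation error unchanged. We may therefore assume that the infimum defining $\omega_1(\phi,n^{-1/2})$ is attained at $c=0$.

Compare $\phi_\delta'$ with a difference quotient of step $\delta\ge n^{-1/2}$. By (2.2) and subadditivity of the modulus of continuity,
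$$n^{-1/2}\|\phi_\delta'\|_\infty\lesssim\omega_1(\phi,n^{-1/2})+\omega.\tag{A.5}$$
Each $\hat F(\xi)$ has variance at most $(\Delta+1)/n$. Hence (2.1) and Parseval's identity give $E\|\hat f-f\|_2^2\lesssim\delta^2$.

We also need the fourth moment. In the expansion of $E|\hat F(\xi)-F(\xi)|^4$, a term vanishes unless each of its four indices is equal or adjacent to another. There are $O(n^2)$ such terms, so this moment is $O(n^{-2})$. Minkowski's inequality over the $O(h^{-d})$ frequencies now gives $E\|\hat f-f\|_2^4\lesssim\delta^4$.

For a set $S$ of indices, let $\hat f^S$ be $\hat f$ with the summands in $S$ omitted, keeping the factor $n^{-1}$. Put
$$W_i(S)=\phi_\delta'\{\hat f^S(X_i)\}-\int\phi_\delta'(\hat f^S)f .$$
Taylor's formula and (2.2) give
$$\Big|\hat I_\phi-I_\phi(f)-n^{-1}\sum_iW_i(\emptyset)\Big|\lesssim\omega\,(1+\delta^{-2}\|\hat f-f\|_2^2).$$
The right side has root mean square $O(\omega)$.

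The remaining average is handled by a stability argument of the kind used by Rogers and Wagner (1978). Omitting one summand changes $\hat f$ by $O\{(nh^d)^{-1}\}=O(\delta^2)$ in supremum norm. It therefore changes each $W_i$ by $O(\omega)$. Let $N_i$ consist of $i$ and its neighbours. At a cost of $O(\omega)$, we may replace $W_i(\emptyset)$ by $W_i(N_i)$.

If $S\supseteq N_i$, then $W_i(S)$ has conditional mean zero given $(X_k)_{k\notin N_i}$. For $j\notin N_i$ and $S=N_i\cup N_j$, the variable $W_j(S)$ is a function of $(X_k)_{k\notin N_i}$. The same holds with $i$ and $j$ interchanged. Hence
$$EW_i(N_i)W_j(N_j)=E\{W_i(N_i)-W_i(S)\}\{W_j(N_j)-W_j(S)\}=O(\omega^2).$$
Each of the other $O(n)$ pairs $(i,j)$ contributes at most $4\|\phi_\delta'\|_\infty^2$. Thus
$$E\Big\{n^{-1}\sum_iW_i(N_i)\Big\}^2\lesssim\omega^2+n^{-1}\|\phi_\delta'\|_\infty^2,$$
and (A.5) completes the upper bound.

*Lower bound.* There are two fixed disjoint cubes $E_1,E_2$ of equal size with the following property. For any $y_1,y_2\in[a,b]$, some density $f_0\in\mathcal F_p(M_0/2)$ takes values in $[a,b]$ and equals $y_k$ on $E_k$. To see this, take
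$$f_0=1+(y_1-1)\gamma_1+(y_2-1)\gamma_2-\kappa\gamma_3 .$$
Here the $\gamma_k$ are fixed smooth functions with values in $[0,1]$ and disjoint supports, with $\gamma_k=1$ on $E_k$ for $k=1,2$ and $\int\gamma_3\ge\frac12$. The number $\kappa$ makes the integral equal to 1. If $\gamma_1$ and $\gamma_2$ have small enough supports, then $|\kappa|\le\min(1-a,b-1)$.

First consider $\omega_2$. Take $g\asymp n^{-1/(2p+d)}$ and $t=cg^p$, with $c$ small. Put $\omega'=\omega_2(\phi,t)$. The inequality $\omega_2(\phi,kt)\le k^2\omega_2(\phi,t)$, valid for integers $k\ge1$, gives $\omega'\gtrsim\omega$. We may assume $\omega'>0$. Changing the sign of $\phi$ if necessary, choose $y$ and $0<s\le t$, with $y\pm s\in[a,b]$, such that
$$\phi(y+s)-2\phi(y)+\phi(y-s)=\omega'.$$

Take $f_0=y$ on $E_1$. Use the smooth and rough priors with this $s$, but set $\tau_j=0$ unless $R_j\subset E_1$. Condition (3.1) holds, and all the resulting densities are in the model. Since $\psi$ is odd, a perturbed cube contributes to $I_\phi(f_Y)-I_\phi(f_0)$ the amount
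$$\tfrac12g^d\int_{[0,1]^d}[\phi\{y+Y_j\psi(x)\}-2\phi(y)+\phi\{y-Y_j\psi(x)\}]\,dx .$$
The integrand lies in $[-\omega',\omega']$, and it equals $\omega'$ when $|Y_j|=s$ and $|\psi(x)|=1$. By (A.2), the contribution has mean at least $\frac12(0.81-0.19)g^d\omega'$. There are of order $g^{-d}$ independent contributions. By Chebyshev's inequality, their sum exceeds $c\omega'$ with probability tending to one, uniformly in $\phi$. The minimax error $\mathcal R$ therefore satisfies
$$\mathcal R\gtrsim\omega_2(\phi,\delta).\tag{A.6}$$

Next consider $\omega_1$, and now put $t=cn^{-1/2}\le\delta$. On any interval of length $t$, the function $\phi$ differs from its chord by at most $\omega_2(\phi,t)$. To see this, take the second difference centred where the deviation is largest, with step equal to the distance to the nearer endpoint.

Let $x_1$ maximize and $x_2$ minimize $\phi(x+t)-\phi(x)$ over $[a,b-t]$, and let $\Omega$ be the difference of the two extreme values. The chord bound gives
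$$\omega_1(\phi,t)\le\Omega+2\omega_2(\phi,t).$$
Take $f_0=x_1$ on $E_1$ and $f_0=x_2+t$ on $E_2$. Put $f_1=f_0+t(\beta_1-\beta_2)$, where $\beta_1,\beta_2$ are translates of a fixed nonzero smooth function with values in $[0,1]$, supported in $E_1$ and $E_2$ respectively. Both densities are in the model. For small $c$, their independent sample laws are within total variation distance $0.1$. By the chord bound again,
$$I_\phi(f_1)-I_\phi(f_0)\ge\Omega\int\beta_1-\omega_2(\phi,t).$$
Hence $\Omega\lesssim\mathcal R+\omega_2(\phi,t)$. Combining these inequalities with (A.6) gives $\omega_1(\phi,n^{-1/2})\lesssim\omega_1(\phi,t)\lesssim\mathcal R$. ∎

**Proof of Theorem 3.5:** The asserted rate is $r_n=(Jn^{-1/5})^3$, and $r_n\ge n^{-1/10}$. Write $\partial=h\,d/dh$, and define
$$\Psi_P(h)=h^{-4}\partial\operatorname{MISE}_P(h)=\sum_\xi(2\pi\xi)^4k(z)|F(\xi)|^2-2h^{-4}\sum_\xi ze^{-z}\sigma_\xi^2,\tag{A.7}$$
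where $k(z)=2e^{-z/2}(1-e^{-z/2})/z$. We have $|k(z)-1|+|zk'(z)|\lesssim\min(z,1)$. By (2.1), the first sum in (A.7) is $\theta_2+O(h^{2(\bar p-2)})$, and its $\partial$-derivative is $O(h^{2(\bar p-2)})$. On $\mathcal H_n$ both error terms are $O(r_n)$.

*The minimizer.* By Poisson summation, the variance term of (3.5) equals
$$\frac1{2\sqrt\pi\,nh}\Big\{1+\int e^{-x^2/(4h^2)}\nu(dx)\Big\}+\mathcal E(h).\tag{A.8}$$
Here $\nu$ is $n^{-1}$ times the sum, over ordered adjacent pairs, of the laws of $X_i-X_j$ on $[-\frac12,\frac12)$. Its mass is at most 1. The remainder $\mathcal E$ comes from centring and from the nonzero periods of the wrapped kernel. For $h\le1$, each of $\mathcal E$, $\partial\mathcal E$ and $\partial^2\mathcal E$ is $O(n^{-1})$.

The bias term of (3.5) increases with $h$, and equals $\frac14h^4\{\theta_2+o(1)\}$ as $h\to0$, uniformly over the class. Together with (A.8) and $\theta_2\ge\theta_*$, comparison with $h=n^{-1/5}$ shows that the minimum is attained, and only in the interior of $\mathcal H_n$.

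With $y=x^2/(4h^2)$, differentiation gives, uniformly on $\mathcal H_n$,
$$\partial\Psi_P(h)=\frac1{2\sqrt\pi\,nh^5}\Big\{5+\int e^{-y}(4y^2-16y+5)\,\nu(dx)\Big\}+o(1).$$
The integrand is bounded. It is at least $-4$, since $4e^y+4y^2-16y+5\ge6y^2-12y+9>0$. Hence
$$c\le\partial\Psi_P\le C\quad\text{on }\mathcal H_n,\tag{A.9}$$
and $h_0(P)$ is the unique zero of $\Psi_P$ there.

*Upper bound.* By (A.9) and the definition of $\hat h$,
$$|\hat h/h_0-1|\lesssim|\Psi_P(\hat h)|\le2\sup_{\mathcal H_n}|\hat\Psi-\Psi_P|.\tag{A.10}$$
By Theorem 3.3, $\check\theta_2$ has root mean squared error $O(r_n)$. Since $E|\hat F(\xi)|^2=|F(\xi)|^2+\sigma_\xi^2$ and $\sigma_\xi^2\le2/n$, the mean of the second term of $\hat\Psi$ differs from the second term of (A.7) by at most
$$Ch^{-2}\Big\{\sum_{|\xi|>J}\xi^2|F(\xi)|^2+n^{-1}J^3\Big\}\lesssim h^{-2}n^{-1}J^3\asymp r_n .$$

It remains to control
$$Z(h)=\sum_{|\xi|>J}ze^{-z}\{|\hat F(\xi)|^2-E|\hat F(\xi)|^2\}.$$
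Both $Z$ and $\partial Z$ are $1-n^{-1}$ times a centred statistic of the form in Lemma 3.1. Their weights satisfy $|\lambda_\xi|\lesssim ze^{-z/2}$. Using that lemma with $q=1$,
$$EZ^2+E(\partial Z)^2\lesssim n^{-1}h^4+n^{-2}h^{-1}+n^{-3}h^{-2}\lesssim n^{-9/5}.$$
Also,
$$\sup_{\mathcal H_n}|Z|\le|Z(c_1n^{-1/5})|+\int_{\mathcal H_n}|\partial Z|\,\frac{dh}h .$$
Thus $\sup_{\mathcal H_n}h^{-4}|Z|$ has root mean square $O(n^{-1/10})$. Substitution in (A.10) proves the upper bound.

*A comparison formula.* Take $f_0=1+\eta\cos2\pi x$, with $0<\eta\le\frac12$ small enough that $f_0\in\mathcal F_p(M/2)$. Set $a=\frac12$ and $\theta_0^*=\theta_2(f_0)/2$. Suppose that $g\gtrsim n^{-1/5}$ and that (3.1) holds. Let $F_u$ denote the Fourier coefficients of $f_u$. Under $P_{u,v,G}$,
$$\sigma_\xi^2=n^{-1}\{1-|F_u(\xi)|^2\}+\rho\iint e^{-2\pi i\xi(x-x')}C_v(x,x')\,dx\,dx',\qquad\rho=8|G|/n .$$
The double integral is $O(Tg)=O(n^{-1})$. Its derivative with respect to each $v_j$ is $|b_\xi|^2$, where the $b_\xi$ are the Fourier coefficients of $\psi_1$.

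Substitute this in (A.7). Use $\|(f_u-f_0)''\|_2^2\lesssim\|u\|_\infty^2g^{-4}$, and note that $f_0$ contains only the frequencies $0$ and $\pm1$. For $f_u\in\mathcal F_p(M)$ we obtain, uniformly on $\mathcal H_n$,
$$\Psi_{P_{u,v,G}}(h)=\Psi_*(h)-\Gamma(h)\sum_jv_j+O\big(|\rho-1|+n^{-3/5}+\|u\|_\infty+\|u\|_\infty^2g^{-4}\big).\tag{A.11}$$
Here $\Psi_*$ does not depend on $(u,v,G)$, and
$$\Gamma(h)=2h^{-2}\sum_\xi(2\pi\xi)^2e^{-z}|b_\xi|^2\gtrsim n^{2/5}g^{-1}.\tag{A.12}$$
To verify (A.12), note that $\sum(2\pi\xi)^2|b_\xi|^2=\|\psi'\|_2^2/g$. The frequencies $|\xi|>R/g$ contribute at most $CR^{-2}/g$ to this sum, because $\psi''$ is square integrable. Choose $R$ to be a large constant. On the remaining frequencies $e^{-z}$ is bounded below, and (A.12) follows.

By Lemma 3.2, $|\rho-1|\le n^{-1/3}$ with $\mu$-probability tending to one. By (A.9), if two laws in the model satisfy $\Psi_{P'}-\Psi_P\ge r$ throughout $\mathcal H_n$, then
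$$\log h_0(P)-\log h_0(P')\ge r/C.\tag{A.13}$$
We apply the testing reduction to $\log h_0$. A small error of size $r$ on that scale implies a relative error of at least $r/2$.

*Lower bound for $2<p<5/2$.* Take $g\asymp n^{-1/(2p+1)}$, and use the smooth and rough priors with $s=cg^p$. For small $c$, condition (3.1) holds and $f_u\in\mathcal F_p(M)$. Also $\theta_2(f_u)\ge\theta_*$ for large $n$, since $p>2$.

When $|\rho-1|\le n^{-1/3}$, the remainder in (A.11) is $O(n^{-1/3}+g^{2p-4})=o(r_n)$. By (A.2) and Chebyshev's inequality, $\sum_j\tau_j\gtrsim s^2/g\asymp n^{-1}g^{-2}$ with probability tending to one. On these events, $\Psi_P$ under the rough prior exceeds $\Psi_P$ under the smooth prior by at least
$$c\,n^{-3/5}g^{-3}\asymp r_n .$$
The sample laws coincide, so (A.13) gives the required bound.

*The lower bound $n^{-1/10}$.* Take $g\asymp n^{-1/5}$, $T=1/(64ng)$ and $\varepsilon=cg^{1/2}$. Compare two priors, both with $u=0$ and $G\sim\mu$. The first has all $v_j=T$, and the second has all $v_j=(1-\varepsilon)T$. The density is $f_0$ under both. By (A.11)–(A.13), their values of $\log h_0$ are separated by a constant multiple of
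$$n^{2/5}g^{-2}\varepsilon T\asymp n^{-1/10},$$
with probability tending to one.

It remains to compare the two sample laws. Let $t$ denote the common value of the $v_j$ under either prior. Apply Lemma 3.2, stopping $B_j$ at time $t$ or when $|B_j|$ first reaches $1/4$. The intermediate densities need not be in the model. By Doob's inequality, the probability that any $B_j$ is stopped early is at most $16T/g=o(1)$.

If none is stopped early, the conditional sample law is $Q_{B(t),0}$. Thus, up to $o(1)$ in total variation, the two sample laws arise by applying the same Markov kernel to $N(0,TI)$ and to $N\{0,(1-\varepsilon)TI\}$, in dimension $1/g$. The Kullback–Leibler divergence between these normal laws is $O(\varepsilon^2/g)=O(c^2)$. For small $c$, Pinsker's inequality makes the total variation distance between the sample laws at most $0.1$. The testing reduction completes the proof. ∎
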